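\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\mybox}[1]{\begin{center}\fbox{\parbox{0.92\linewidth}{\emph{#1}}}\end{center}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\dev}{\mathrm{dev}}
\newcommand{\Place}{\textsc{Place}}

\title{Non-Stationary Online Sorting and TSP:\\ A Nearly Optimal Ratio from a Single Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online sorting, and in its metric version online TSP, $n$ items arrive one at a time and each must be put irrevocably into a free cell of an array of length $n$. The cost is the total distance between neighboring items. The optimal competitive ratio for sorting is $\Theta(\sqrt n)$ on adversarial input and $\Theta(\log n)$ on i.i.d.\ or randomly ordered input. We study independent items whose distributions change arbitrarily from period to period.

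We show that the optimal ratio in this model is $\log n\cdot(\log\log n)^{2/3+o(1)}$. Given \emph{one historical sample per period}, a polynomial-time policy is $O(\log n\,(\log\log n)^{2/3})$-competitive in every metric space. Conversely, every policy has ratio $\Omega(\log n\,(\log\log n)^{2/3}/\log\log\log n)$, even on the line and even when it knows all the distributions. Non-stationary input is therefore strictly harder than random order, and one sample is as good as full knowledge up to a factor $O(\log\log\log n)$. The policy builds on an idea of Feng, Jiang and Wang for resource allocation, which is to re-solve against the remaining type counts of a single sample path.
\end{abstract}

\section{Introduction}\label{sec:intro}

Online sorting asks for a nearly sorted array when positions must be chosen before the data are known. Real numbers arrive one by one, each is written permanently into one of $n$ cells, and the cost is the sum of the differences between neighbors. \citet{AABK23} introduced the problem in their study of geometric packing. When the items are points of a metric space, the array is a route whose time slots are promised as requests come in, and the problem is called online TSP \citep{ABBKK24}.

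The worst-case competitive ratio is $\Theta(\sqrt n)$ \citep{AABK23,ABBKK24,Ber25}. Random input is much easier. A sequence of papers has brought the ratio for sorting down to $\Theta(\log n)$ for uniform i.i.d.\ items \citep{KPT26,Hu26,Her26} and for an arbitrary set in random order \citep{PT26,FK26}.

These input models are exchangeable, so all parts of the space use up their remaining items at the same pace. A policy can then work in global phases and fill the holes left by one phase with nearby items from the next. This fails when demand drifts. A district may receive all its requests early, and the cells reserved for it but not used must then go to requests far away. Independent, non-identical arrivals are the standard model of such drift. To our knowledge, nothing better than the worst-case bound was known for them, even with known distributions. This leads to our question.

\mybox{What is the optimal competitive ratio of online sorting and online TSP under arbitrary non-stationarity, and how much historical data is needed to attain it?}

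\subsection{Our Main Results and Contributions}

\xhdr{Nearly Matching Bounds:}
We answer the question up to a triple-logarithmic factor.

\mybox{\textbf{Main Result:} One sample per period gives the ratio $O(\log n\,(\log\log n)^{2/3})$ in every metric space (Theorem~\ref{th:upper}). Even with known distributions on $[0,1]$, every policy has ratio $\Omega(\log n\,(\log\log n)^{2/3}/\log\log\log n)$ (Theorem~\ref{th:lower}).}

The upper bound assumes nothing about the distributions. Some advance information is necessary: without it the model contains all fixed sequences, and the randomized $\Omega(\sqrt n)$ bound of \citet{ABBKK24} applies. \citet{PT26} ask whether the logarithmic guarantees are due to independence and distributional knowledge, or whether random order alone suffices. Random order is now known to suffice. Our lower bound shows that independence and distributional knowledge do not. Table~\ref{tab:comparison} compares the models.

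\begin{table}[ht]
\centering\small
\caption{Competitive ratios for online sorting. Our upper bound holds in every metric space.}\label{tab:comparison}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\toprule
 & \textbf{arrivals} & \textbf{prior data} & \textbf{ratio}\\
\midrule
\citet{ABBKK24} & adversarial & none & $\Theta(\sqrt n)$\\
\citet{Hu26,Her26} & uniform i.i.d. & distribution & $\Theta(\log n)$\\
\citet{FK26} & random order & none & $\Theta(\log n)$\\
\midrule
Theorem~\ref{th:upper} & independent & one sample each & $O\big(\log n\,(\log\log n)^{2/3}\big)$\\
Theorem~\ref{th:lower} & independent & all distributions & $\Omega\Big(\frac{\log n\,(\log\log n)^{2/3}}{\log\log\log n}\Big)$\\
\bottomrule
\end{tabular}
\end{table}

\xhdr{Re-solving Against a Single Sample:}
Our starting point is the work of \citet{FJW26} on non-stationary resource allocation. One sample says almost nothing about the distribution of its period. They observe that the sample path nevertheless predicts the number of \emph{remaining} arrivals of each type up to a square-root error. By re-solving against these counts, with a safety margin that keeps the plan feasible, they obtain polylogarithmic regret. They work with finitely many types and assume that each has a minimum arrival probability in every period.

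We apply this idea with array cells as the resource and dyadic intervals as the types. We use none of their theorems. There is no minimum arrival probability here, so each type re-solves on its own clock, $J=O(\log\log n)$ times in all. At each re-solve it passes its forecast error to later re-solves through runs of cells that are filled from both ends. An exact conservation identity keeps these errors from accumulating. If the ends of the runs are rounded to a grid of $Q$ points, the runs can be pooled, and each of the $O(\log n)$ scales costs $O(Q^2+J/Q)$. This is the source of the exponent $2/3$. The lower bound shows that the same trade-off is forced on every policy.

\subsection{Other Related Literature}

\xhdr{Online Sorting:}
The closest technique is that of \citet{Hu26} for uniform i.i.d.\ input. It reallocates buffers in $O(\log\log n)$ adaptive rounds and recurses on subproblems of polylogarithmic size, and we use both features. Filling a run from both ends appears in \citet{ABBKK24} for inputs with two values. Arguments about the items next to holes go back to \citet{AABK23}. Other work considers arrays with extra cells \citep{APV26} and the trade-off between consistency and robustness under predictions \citep{BBIKP26}. Treating our sample as a pointwise prediction is not enough, since its transport distance from the input is of order $\sqrt n$ already for uniform arrivals.

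\xhdr{Online Decisions with Samples:}
Single-sample models have been studied for prophet inequalities \citep{AKW14,RWW20} and for resource allocation \citep{BKMSW23,GSW25,FSW26,XSGYJ26}. The symmetry between an arrival and its sample is a standard tool there. Building a tour or tree on a sample and attaching new points to it is also standard \citep{GGLS08,ST08}. A schedule of $O(\log\log n)$ re-solves appears in \citet{BW20}. Our partition of space and time is a variant of the priority search tree of \citet{McC85}.

\section{Preliminaries}\label{sec:prelim}

Let $P_1,\dots,P_n$ be distributions on a separable metric space. In period $t$ an item $x_t\sim P_t$ arrives, and the policy puts it into a free cell of an array $A[1],\dots,A[n]$. Before the first period the policy sees one sample $\hat x_t\sim P_t$ for each $t$. All $2n$ draws are independent. The policy may randomize and may evaluate distances, but it does not know the distributions.

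\xhdr{Competitive Ratio.}
The cost of the final array is
\[
\cost(A)=\sum\nolimits_{k=1}^{n-1}\dist(A[k],A[k+1]).
\]
Let $\OPT(x)$ be the least cost of any arrangement of $x_1,\dots,x_n$. A policy is $c$-competitive if $\E[\cost(A)]\le c\cdot\E[\OPT(x)]$ for all $P_1,\dots,P_n$.

A \emph{block} is a set of consecutive cells. Logarithms are binary, $[T]=\{1,\dots,T\}$, and $C$ denotes an absolute constant that may change from line to line.

\section{A Sample-Based Policy Framework}\label{sec:framework}

We first reduce the problem to a placement task on $[0,1)$ with a few spare cells. The task is defined so that it can be applied recursively to parts of the input that are selected using the sample.

\subsection{Placement with Spare Cells}

\begin{definition}\label{def:instance}
An \emph{$n$-instance} is a finite random sequence of pairs $(x_t,\hat x_t)_{t\in[T]}$ with entries in $[0,1)\cup\{*\}$, together with $\sigma$-fields $\mathcal G_1\supseteq\dots\supseteq\mathcal G_{T+1}$, such that:
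(i) the pair $(x_t,\hat x_t)$ is $\mathcal G_t$-measurable;
(ii) given $\mathcal G_{t+1}$, it has the same law as $(\hat x_t,x_t)$;
(iii) the number $\hat n$ of periods with $\hat x_t\ne *$ is always at most $n$.
\end{definition}

The symbol $*$ means that there is no point. The $\sigma$-fields reveal the periods \emph{backward} in time.

Put $s(n)=\lceil n^{0.9}\rceil$. The procedure $\Place_n$, designed in Section~\ref{sec:upper}, receives the sample of an $n$-instance and an array of $\hat n+s(n)\le 2n$ cells. It places the items $x_t\neq *$ online, and it discards an item only if its whole array is full. At the end we record two quantities.
\begin{itemize}
\item $V$ is the cost of the array when $0$ is written in every free cell.
\item $\rho$ is the number of maximal blocks of free cells among the last $2s(n)$ cells, plus the number of free cells elsewhere. (If the array is shorter than $2s(n)$, all its cells count as last cells.)
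\end{itemize}
For $n\ge2$, the \emph{loss} is $V/\log n+\rho$. It is at most $4n$. Let $g(n)$ be the supremum of the expected loss over all $n$-instances.

\begin{algorithm}[ht]
\caption{\textsc{Meta Sample-Based Policy}}\label{alg:meta}
\begin{enumerate}
\item Split the periods uniformly at random into halves of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Give each half a block of that size and treat it separately, as follows.
\item Build a path through the samples of the \emph{other} half by shortcutting a minimum spanning tree, and let $\ell$ be its length. Map each point $x$ to its nearest vertex $\pi(x)$, with a fixed rule for ties. Replace $x$ by the distance of $\pi(x)$ along the path divided by $2\ell$ (or by $0$ if $\ell=0$).
\item While the half has $r\ge2^{20}$ periods left, run $\Place_r$ on the next $r-s(r)$ of them. Its array consists of the $r$ free cells, in order.
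\item Place the remaining items arbitrarily.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{le:meta}
If $G\ge1$ and $g(r)\le G$ for all $2\le r\le n$, then Algorithm~\ref{alg:meta} is $O(G\log n)$-competitive.
\end{lemma}

\subsection{Estimation of Arrival Counts}

View an item as the point $(x_t,t)$ and a sample as the point $(\hat x_t,t)$. For $R\subseteq[0,1)\times[T]$, let $N(R)$ and $\hat N(R)$ count the items and samples in $R$. The forecast error on $R$ is
\[
\dev(R)=N(R)-\hat N(R).
\]
A random set $R$ is \emph{predictable} if its section at each time $t$ is determined by $\mathcal G_{t+1}$. An example is the part of an interval that runs from its $m$-th last sample to the end of the horizon.

\begin{lemma}\label{le:counts}
Let $R$ be predictable, with $\hat N(R)\le m$ always. Replacing all points outside $R$ by $*$ gives an $m$-instance. Moreover, for every integer $1\le y\le m$,
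\[
\Pr\big[|\dev(R)|\ge y\big]\le2\exp\big(-y^2/(6m)\big).
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{apx:framework}.

\section{Adaptive Allocation with a Single Sample}\label{sec:upper}

We now define $\Place_n$. If $n$ is below a large absolute constant $n_0$, it places items arbitrarily. Otherwise let $D=\lceil2\log n\rceil$, let $W=2^h$ be the least power of two that is at least $D+1$, and set
\[
K=W^{100},\qquad \kappa=W^{97},\qquad M_i=\big\lceil K^{1.1^i}\big\rceil,\qquad \sigma_i=\big\lceil M_{i+1}^{0.6}\big\rceil\qquad(i\ge0).
\]
Thus $s(K)=W^{90}$ and $M_1=W^{110}$. Let $J=O(\log\log n)$ be the number of $i\ge0$ with $M_i\le n$, and let $Q=\lceil J^{1/3}\rceil$. We take $n_0$ large enough that $K<n$ and that $J$, $Q$ and $\log K$ are at most $W$. Later inequalities between these parameters also use $n\ge n_0$.

The procedure first replaces each item and sample $x$ by $(1-1/n)x+U/n$, with a fresh uniform $U\in[0,1)$. The result is again an $n$-instance. A \emph{node} is a half-open dyadic subinterval $u$ of $[0,1)$ of depth at most $D$. We write $|u|$ for its length and $p(u)$ for its parent. The nodes of depth $D$ are the leaves.

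\xhdr{Checkpoints and Regions:}
A \emph{checkpoint} $(u,i)$ is a re-solve of class $i$ for node $u$. It takes place just before period $\tau_u^i$. If the checkpoint does not exist, we set $\tau_u^i=1$. For $i\ge1$, it exists when $u$ contains at least $M_i$ samples, and $\tau_u^i$ is the period of the $M_i$-th last one.

Class $0$ is defined from the root downward. A node is \emph{active} if it is the root or if its parent has a checkpoint of class $0$. For the root, read $\tau^0_{p(u)}$ as $T+1$. Cut each node into $W$ equal \emph{strips}, and give each strip $z$ an independent uniform mark
\[
\theta_z\in\{0,\kappa,\dots,(W-1)\kappa\}.
\]
We include the marks in all the $\sigma$-fields. For an active node $u$, scan the periods $\tau^0_{p(u)}-1,\dots,1$ in this order, counting the samples in each strip. Stop as soon as the count of some strip $z$ reaches $\theta_z+\kappa$. If this happens, $(u,0)$ exists and $\tau_u^0$ is the period in which the scan stops. In either case, the \emph{rectangle} of $u$ is $u\times[\tau_u^0,\tau^0_{p(u)})$. It holds at most $W^2\kappa=W^{99}$ samples.

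We regroup the rectangles into \emph{regions} of two kinds.
\begin{itemize}
\item A strip $z$ of $u$ \emph{opens} when its count equals $\theta_z$ during the scan, and at the start if $\theta_z=0$. The part of that strip scanned afterward is a \emph{pocket} of $u$. The pocket of the strip that stops the scan is the \emph{absorber} of $u$. It holds exactly $\kappa$ samples, and the other pockets hold fewer.
\item An active node $u$ whose depth is divisible by $h$ has a \emph{bulk}. This is the union of the rectangles of $u$ and of its descendants fewer than $h$ levels below it, with all pockets removed.
\end{itemize}
Let $\mathcal R(u)$ be the set of pockets of $u$, together with its bulk if it has one. Each region is predictable and holds at most $K$ samples. The regions in $\mathcal R(u)$ end before $\tau^0_{p(u)}$. If no leaf holds $\kappa$ or more samples, then no leaf has a checkpoint and the regions partition $[0,1)\times[T]$.

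The \emph{interval} of a region $R$ is its strip if $R$ is a pocket, and its node if $R$ is a bulk. We denote its length by $|R|$. The items of $R$ are placed by a call of $\Place_K$, with the interval rescaled to $[0,1)$. This call needs $\hat N(R)+s(K)$ cells. If $\dev(R)\le s(K)$, it leaves $s(K)-\dev(R)$ of them free.

\xhdr{Routing the Forecast Errors:}
Define
\[
\Delta_u^i=\dev\big(u\times[1,\tau_u^i)\big)\quad(i\ge1),\qquad\qquad
\Delta_u^0=\sum_{v\subsetneq u}\ \sum_{R\in\mathcal R(v)}\dev(R).
\]
The value $\Delta_u^i$ is known before period $\tau_u^i$, and it is zero if $(u,i)$ does not exist. Every checkpoint $(u,i)$ is the tail of an \emph{up link} with head $(p(u),i)$. The up links of the root have no head. For $i\ge1$, the checkpoint is also the tail of a \emph{down link} with head $(u,i-1)$. If $v$ and $w$ are the children of $u$, the \emph{flows} on the up link and the down link are, respectively,
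\begin{equation}\label{eq:flows}
f_u^i=\Delta_u^i-\Delta_u^{i+1}\qquad\text{and}\qquad \bar f_u^i=\Delta_v^i+\Delta_w^i-\Delta_u^i .
\end{equation}
A link whose tail has class $i$ has \emph{margin} $\sigma=\sigma_i$ and owns $2\sigma$ cells. If its flow is $f$, the tail draws $\sigma+f$ of these cells and the head draws the other $\sigma-f$.

The \emph{pile} of a checkpoint consists of all the cells that it draws. The pile of $(u,0)$ also includes the cells left free by the regions in $\mathcal R(v)\cup\mathcal R(w)$. The \emph{planned size} $b(u,i)$ is the sum of the margins of the links at $(u,i)$, plus $s(K)$ for each such region when $i=0$. It depends only on the sample and the marks.

\xhdr{Algorithm Design:}
Every pile is used up by absorbers that have not yet started. Cut each node into $Q$ equal \emph{sectors}. For each checkpoint $(u,i)$ with $i\ge1$, we choose one sector of $u$ and call its left endpoint the \emph{port} of $(u,i)$. We divide $b(u,i)$ into shares of at most $\kappa/4$ cells. Each share is assigned to a \emph{recipient} $(y,0)$ such that
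\begin{equation}\label{eq:recipient}
y\subseteq u,\qquad \tau_y^0\ge\tau_u^i,\qquad\text{the left endpoint of $y$ lies in the chosen sector.}
\end{equation}
No recipient gets more than one share in total. The port of $(u,0)$ is the left endpoint of $u$.

The array of the absorber of $u$ consists of the pile of $(u,0)$, then the share of $(u,0)$ if there is one, and then a \emph{private block} that brings its length to $\kappa+s(K)$. The array of any other region is a single private block.

Links are grouped into \emph{pools}. Two links are in the same pool if they leave the same node, are of the same kind, and have the same tail port and the same head port. A pool is one block, from which tails draw at the left end and heads at the right end. Each node has at most $2Q^2$ pools.

We lay out the pools and private blocks node by node, from depth $D$ to depth $0$ and from left to right within a depth. The remaining cells come last and are not used.

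\begin{algorithm}[ht]
\caption{$\Place_n$, for $n\ge n_0$}\label{alg:place}
\begin{enumerate}
\item From the sample, compute the checkpoints, regions, recipients and layout.
\item For $t=1,\dots,T$:
\begin{enumerate}
\item Process the checkpoints with $\tau_u^i=t$ in decreasing order of class. Each collects its pile. If $i\ge1$, it hands out the pile block by block, serving its recipients in increasing order of left endpoint. If $i=0$, it assembles the array of its absorber.
\item If $x_t\ne *$, pass it to the call of $\Place_K$ for the region that contains $(x_t,t)$.
\end{enumerate}
\item Abandon this plan as soon as a leaf is found to hold $\kappa$ or more samples, a flow exceeds its margin in absolute value, or a recursive call would discard an item. From then on, put each item into any free cell.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{th:upper}
For arbitrary independent arrivals in any separable metric space, with one sample per period, Algorithm~\ref{alg:meta} with the procedure of Algorithm~\ref{alg:place} runs in polynomial time and, for $n\ge4$, satisfies
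\[
\E[\cost(A)]\le C\log n\,(\log\log n)^{2/3}\cdot\E[\OPT(x)].
\]
\end{theorem}

\xhdr{Performance Analysis:}
The proof has three steps, which are carried out in Appendix~\ref{apx:upper}. The first shows that the plan is consistent. Its main point is part (c): the forecast errors cancel exactly at every checkpoint.

\begin{lemma}\label{le:plan}
Suppose that no leaf holds $\kappa$ or more samples.
\begin{enumerate}
\item[(a)] Apart from the up links of the root, the head of each link exists and is no earlier than its tail.
\item[(b)] Sectors and recipients can be chosen as required, and the private block of each absorber has at least $2s(K)$ cells.
\item[(c)] Until the plan is abandoned, the pile of $(u,i)$ has exactly $b(u,i)$ cells.
\item[(d)] The layout fits into $\hat n+s(n)$ cells. The blocks of the root and the unused cells lie among the last $2s(n)$.
\end{enumerate}
\end{lemma}

The second step shows that the margins suffice. The errors $\Delta_u^i$ can be of order $\sqrt n$. The differences in \eqref{eq:flows}, however, involve only a short stretch of the sample.

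\begin{lemma}\label{le:good}
The plan is abandoned with probability at most $1/n$.
\end{lemma}

The third step adds up the costs.

\begin{lemma}\label{le:recurrence}
For $n\ge n_0$, we have $g(n)\le C\big((\log\log n)^{2/3}+g(K)\big)$, where $C$ does not depend on $n_0$.
\end{lemma}

\section{A Lower Bound with Known Distributions}\label{sec:lower}

We now show that the exponent $2/3$ cannot be improved.

\begin{theorem}\label{th:lower}
For every sufficiently large $n$ there are distributions $P_1,\dots,P_n$ on $[0,1]$, each supported on at most two points, such that every randomized policy that knows them has
\[
\E[\cost(A)]=\Omega\left(\frac{\log n\,(\log\log n)^{2/3}}{\log\log\log n}\right).
\]
Since $\OPT(x)\le1$, the same lower bound holds for the competitive ratio.
\end{theorem}

The proof uses the following instance.

\begin{example}\label{ex:hard}
Let $q$ be the largest prime with $q^3\le\frac14\log\log n$, so that $q=\Theta((\log\log n)^{1/3})$. Put $\delta=1/(4q^2)$. A \emph{gadget} on $[0,1)$ has $q$ groups of $q$ \emph{sites}. Site $a$ of group $k$ is
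\[
p_{k,a}=\tfrac14+(2qk+a)\delta\in[\tfrac14,\tfrac34),\qquad k,a\in\{0,\dots,q-1\}.
\]
The gadget runs for $q^3$ rounds. Write $j-1=\alpha+q\beta+q^2\gamma$ in base $q$. Round $j$ consists of $q$ consecutive \emph{bursts}, one for each $k=0,\dots,q-1$, at the site $p_{k,(\alpha+\beta k)\bmod q}$. Each burst of round $j$ lasts
\[
m_j=(16q)^{4^{q^3-j}}
\]
periods. In each of these periods the item equals the site with probability $1/2$, and it equals $1$ otherwise. A gadget on a subinterval is obtained by rescaling the sites. The alternative value remains $1$.

Let $\Lambda=8q^2$ and $D'=\lfloor\log\sqrt n/\log\Lambda\rfloor$. For $d=D'-1,\dots,0$ in this order, cut $[0,1)$ into $\Lambda^d$ equal half-open intervals, said to have depth $d$, and run a gadget on each in turn. There are fewer than $\sqrt n$ gadgets. Each lasts at most $2qm_1\le2q(16q)^{\sqrt{\log n}}\le\sqrt n$ periods. All remaining periods, of which there is at least one, bring the value $1$.
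\end{example}

\xhdr{Key Aspects of the Proof:}
The fluctuation of one burst exceeds the total length of all later rounds of its gadget. With constant probability, a burst must therefore either start a new run of cells or leave cells that later rounds cannot fill. Such cells go to a later burst of the same round, or to an item outside the interval.

There are $q^4$ bursts, and the three options have the same price per burst. A new run costs about $1/q^2$ and serves one burst. A hole shared by two sites costs about $1/q$, and the two sites meet in only $q$ rounds. A hole that leads outside costs about $1$, and a site appears in only $q^2$ rounds. The total is of order $q^2$ in each case.

To add these costs across scales, we count only long steps. An \emph{edge} is a pair of neighboring cells of the final array, and its length is the difference of their values. A \emph{jump of $u$} is an edge of length at least $\delta|u|/2$ with at least one value in the interval $u$. Its weight is $\min\{\text{length}/|u|,1\}$. Let $Y_u$ be the total weight of the jumps of $u$. Call an interval of the construction \emph{clean} if it contains no site of a gadget of smaller depth.

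\begin{lemma}\label{le:gadget}
For every policy and every clean interval $u$, we have $\E[Y_u]\ge q^2/112$.
\end{lemma}

Appendix~\ref{apx:lower} proves this lemma and derives Theorem~\ref{th:lower}.

\section{Conclusion and Future Directions}\label{sec:conclusion}

Under independent, arbitrarily changing arrivals, online sorting and online TSP have optimal competitive ratio $\log n\cdot(\log\log n)^{2/3+o(1)}$. This holds whether the policy knows the distributions or sees one sample from each. The upper bound uses only the counts of the sample in sets that can be read backward in time. The lower bound separates non-stationary input from i.i.d.\ and randomly ordered input.

Our bounds differ by a factor $O(\log\log\log n)$, which we have not closed. We have also not optimized the constants, which are very large. Other natural questions concern guarantees that hold with high probability, and samples drawn from slightly wrong distributions.

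\appendix

\section{Missing Proofs in Section~\ref{sec:framework}}\label{apx:framework}

\xhdr{Proof of Lemma~\ref{le:meta}:}
Let $F(r)$ be the worst expected cost of Steps 3 and 4 on $r$ independent items in $[0,1)$, each with an independent sample. The first $r-s(r)$ periods form an $r$-instance with $\hat n+s(r)=r$, and none of their items is discarded. After this call, divide the neighboring pairs of cells into three kinds. Pairs of filled cells cost at most $V$ in total. There are at most $2\rho$ pairs with exactly one filled cell, and each will cost at most $1$. Pairs of free cells are also neighbors in the array of the next call. Hence
\[
F(r)\le2g(r)\log r+F(s(r)).
\]
For $r\ge2^{20}$ we have $\log s(r)\le0.95\log r$. Summing the geometric series gives $F(r)\le CG\log n$ for all $r\le n$.

Now fix one half. Condition on the split and on the samples of the other half. The map in Step 2 is then fixed, so the bound on $F$ applies. By the triangle inequality, the conditional expected cost inside the block of this half is at most
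\[
2\ell\cdot CG\log n+2\sum\nolimits_t\E[\dist(x_t,\pi(x_t))].
\]
Here $\ell\le2\,\OPT(\hat x)$, and $\dist(x_t,\pi(x_t))$ has the same law as $\dist(\hat x_t,\pi(\hat x_t))$.

To bound the latter, fix all the samples and a cycle through them of length at most $2\,\OPT(\hat x)$. From each sample, walk forward to the first sample of the other half. The walk uses its $k$-th edge only if $k$ specified periods lie in the same half, which has probability at most $2^{-(k-1)}$. So each edge is used by at most two walks in expectation, and
\[
\sum\nolimits_{t=1}^n\E[\dist(\hat x_t,\pi(\hat x_t))]\le4\,\E[\OPT(\hat x)].
\]
The pair of cells where the two blocks meet costs at most $\OPT(x)$. The lemma follows because $\E[\OPT(\hat x)]=\E[\OPT(x)]$. \qed

\xhdr{Proof of Lemma~\ref{le:counts}:}
Given $\mathcal G_{t+1}$, the restriction applies the same map to $x_t$ and to $\hat x_t$. It therefore preserves Definition~\ref{def:instance}(ii), which gives the first claim.

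The contribution of period $t$ to $\dev(R)$ lies in $\{-1,0,1\}$ and is symmetric given $\mathcal G_{t+1}$. Read backward, the nonzero contributions are thus the first steps of a simple random walk, which we continue with independent signs. At most $m$ of the contributions equal $-1$. If $|\dev(R)|\ge y$, the walk therefore reaches $\pm y$ within $2m+y\le3m$ steps. The maximal form of Hoeffding's inequality bounds the probability of this event by $2\exp(-y^2/(6m))$. \qed

\section{Missing Proofs in Section~\ref{sec:upper}}\label{apx:upper}

\xhdr{Proof of Lemma~\ref{le:plan}:}
(a) The claim is immediate from the definitions, except for the link from $(u,1)$ to $(u,0)$. The rectangles of the active nodes containing $u$ cover $u\times[\tau_u^0,T]$. This set is all of $u\times[T]$ if $(u,0)$ does not exist. These rectangles hold at most $(D+1)W^{99}\le K<M_1$ samples. So if $(u,1)$ exists, then $(u,0)$ exists and $\tau_u^1<\tau_u^0$.

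\smallskip
(b) A checkpoint meets at most five links, and a node has at most $W+1$ regions. Also $\sigma_{i+1}=O(M_i^{0.726})$. Hence
\[
b(u,0)\le5\sigma_1+2(W+1)W^{90}\le\kappa/4,\qquad b(u,i)\le5\sigma_{i+1}\le M_i^{0.8}\quad(i\ge1).
\]
An absorber thus receives at most $\kappa/2$ cells, and its private block has at least $\kappa/2\ge2s(K)$ cells.

Fix $(u,i)$ with $i\ge1$. Call $(y,0)$ \emph{eligible} if it satisfies the first two conditions in \eqref{eq:recipient}. The set $u\times[\tau_u^i,T]$ holds $M_i$ samples. At most $K$ of them lie in the rectangles of $u$ and its ancestors. Each of the others lies in the rectangle of some $v\subsetneq u$, and then $(p(v),0)$ is eligible. Two sibling rectangles hold at most $K$ samples. So at least $M_i/K-1\ge M_i/(2K)$ checkpoints are eligible.

Choose the sector that contains the most left endpoints of eligible checkpoints. Since $Q\le W$, at least $M_i/(2KW)$ checkpoints then satisfy \eqref{eq:recipient}. The number of shares is at most $4M_i^{0.8}/\kappa+1$. Because $M_i\ge W^{110}$,
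\[
\frac{M_i}{2KW}\ \ge\ W^2\Big(\frac{4M_i^{0.8}}{\kappa}+1\Big).
\]
Conversely, a given $(y,0)$ satisfies \eqref{eq:recipient} for at most $(D+1)J\le W^2$ checkpoints $(u,i)$. By double counting, every set of checkpoints has at least as many possible recipients as it has shares. Hall's theorem gives the assignment.

\smallskip
(c) Let $v$ and $w$ be the children of $u$. By (a), the formulas \eqref{eq:flows} give zero when the tail does not exist. We also use them to define $\bar f_u^0$, which gives
\[
\bar f_u^0=-\sum\nolimits_{R\in\mathcal R(v)\cup\mathcal R(w)}\dev(R).
\]
This is the number of free cells collected by $(u,0)$ minus its planned value. For every $i\ge0$, the size of the pile minus $b(u,i)$ is therefore
\[
\big(f_u^i+\bar f_u^i\big)-\big(f_v^i+f_w^i+\bar f_u^{i+1}\big).
\]
By \eqref{eq:flows}, both brackets equal $\Delta_v^i+\Delta_w^i-\Delta_u^{i+1}$.

\smallskip
(d) Every pile ends up in absorbers. The private blocks therefore have total size
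\[
\sum\nolimits_R\big(\hat N(R)+s(K)\big)-\sum\nolimits_{(u,i)}b(u,i).
\]
The second sum counts $s(K)$ for each region that does not belong to the root. It counts the margin of a link twice if the link has a head, and once otherwise. After adding the pools, the layout has size at most
\[
\hat n+(W+1)s(K)+\sum\nolimits_{i<J}\sigma_i .
\]
For $i<J$ we have $\sigma_i=O(n^{0.66})$, so this is at most $\hat n+s(n)$. The same count shows that the layout has size at least $\hat n$, so at most $s(n)$ cells are unused. Finally, the blocks of the root have total size at most $2K(W+1)+4\sum_{i<J}\sigma_i\le s(n)$. \qed

\xhdr{Proof of Lemma~\ref{le:good}:}
Given the unperturbed sample, each perturbed sample falls into a given leaf independently, with probability at most $n2^{-D}\le1/n$. The leaf holds $\kappa$ or more samples with probability at most $\binom n\kappa n^{-\kappa}\le1/\kappa!$.

Suppose that no leaf does. For $i\ge1$,
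\[
f_u^i=\dev\big(u\times[\tau_u^{i+1},\tau_u^i)\big),\qquad
\bar f_u^i=-\dev\big(v\times[\tau_v^i,\tau_u^i)\big)-\dev\big(w\times[\tau_w^i,\tau_u^i)\big).
\]
For $i=0$, let $B$ be the bulk of the smallest node that contains $u$ and has depth divisible by $h$. The set $u\times[1,\tau_u^0)$ is the disjoint union of a part of $B$ and the regions of the strict descendants of $u$. Hence
\[
f_u^0=\dev\big(u\times[\tau_u^1,\tau_u^0)\big)-\dev\big(B\cap(u\times[1,\tau_u^0))\big).
\]

Whether $t<\tau_u^i$ is determined by the marks and by the samples after period $t$. All the sets above are therefore predictable, and they are empty if $(u,i)$ does not exist. Each holds at most $M_{i+1}$ samples. By Lemma~\ref{le:counts}, its error exceeds $\sigma_i/2$ in absolute value with probability at most
\[
2\exp\big(-M_{i+1}^{0.2}/24\big)\le2\exp(-W^{20}).
\]
The call for a region $R$ discards an item only if $\dev(R)>s(K)$. By Lemma~\ref{le:counts}, this has probability at most $2\exp(-W^{80}/6)$. There are $O(n^2W)$ events in all, and $W>2\log n$. A union bound finishes the proof. \qed

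\xhdr{Proof of Lemma~\ref{le:recurrence}:}
By Lemma~\ref{le:good}, the runs that abandon the plan contribute at most $4$ to the expected loss. Consider any other run. The perturbation moves each item by at most $1/n$, so it changes $V$ by at most $4$. We may therefore work with the perturbed values.

Let $V_R$ and $\rho_R$ be the quantities recorded by the call for region $R$. The last $2s(K)$ cells of its array lie in its private block. Its free cells thus form at most $\rho_R$ blocks of our array.

\smallskip
\emph{Bounding $V$.} Give each cell a label in $[0,1]$, and let $\Phi$ be the sum of the differences between neighboring labels. Initially the label of a cell is the left endpoint of the node for which it was laid out, and unused cells have label $0$. The labels increase within each depth, so $\Phi\le2(D+1)$. We now transform these labels into the final contents of the array. Moving the common label of a block by a distance $\eta$ increases $\Phi$ by at most $2\eta$.

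\begin{enumerate}
\item In each pool of $u$, the cells eventually drawn by tails form one block, and so do those drawn by heads. Move their labels to the tail port and the head port. Each label moves by at most $2|u|$, so the increase is $O(Q^2|u|)$ for node $u$.

\item A checkpoint $(u,i)$ with $i\ge1$ draws at most five blocks, all labeled with its port. Relabel each cell with the left endpoint of its recipient. Along each block the new labels are monotone and within $|u|/Q$ of the port. The increase is $O(|u|/Q)$ per checkpoint, and so $O(J|u|/Q)$ for node $u$. Each share consists of at most five blocks.

\item When the call for a region $R\in\mathcal R(u)$ starts, all the labels in its array lie in $u$. Move them to the left endpoint of the interval of $R$. The array is a single block unless $R$ is the absorber. In that case it has at most $10+\sum\rho_{R'}$ blocks, where $R'$ ranges over the regions of the children of $u$. The increase is $O(|u|)$ per block.

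\item When the call for $R$ ends, relabel its filled cells with their items. Pairs inside one of its blocks are also neighbors in its own array, so they contribute at most $|R|V_R$. Each end of a block contributes at most $|R|$.

\item Finally, give the label $0$ to the cells left free by the regions of the root. The increase is at most $2\rho_R$ for each such region $R$.
\end{enumerate}

A parent is only twice as long as its child, so these bounds add up to
\begin{equation}\label{eq:V}
V\le C\sum_u|u|\Big(Q^2+\frac JQ+\sum_{R\in\mathcal R(u)}(1+\rho_R)\Big)+\sum_R|R|V_R .
\end{equation}
The first sum runs over all nodes, and $\sum_u|u|=D+1$.

\smallskip
\emph{Bounding $\rho$.} At the end, the free cells are the unused cells, the remainders of at most $Q$ pools of headless links, and the cells left by the regions of the root. By Lemma~\ref{le:plan}(d),
\begin{equation}\label{eq:rho}
\rho\le1+Q+\sum\nolimits_{R\in\mathcal R(\mathrm{root})}\rho_R .
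\end{equation}

\emph{Taking expectations.} The loss of a recursive call depends only on its own instance and its own random choices. It is thus defined even if our plan is abandoned. Since all terms are nonnegative, we may take unconditional expectations of the right sides of \eqref{eq:V} and \eqref{eq:rho}.

A node has at most two pockets in expectation. To see this, fix a strip $z$, the sample, and all marks other than $\theta_z$. Run the scan without allowing $z$ to stop it, and let $c$ be the final count of $z$. In the actual scan, $z$ has a pocket other than the absorber only if $\theta_z\le c<\theta_z+\kappa$. This has probability at most $1/W$. Summing over the $W$ strips and adding the absorber gives the claim.

The event that a given strip opens with exactly the periods $t,\dots,1$ still unscanned belongs to $\mathcal G_{t+1}$. Conditional on this event, the restriction of these periods to the pocket is a $K$-instance. The pockets of a node therefore have total expected loss at most $2g(K)$. By Lemma~\ref{le:counts}, a bulk has expected loss at most $g(K)$.

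For a pocket $R$ of $u$, we have $|R|V_R=|u|V_R/W\le|u|V_R/\log K$. So the pockets contribute $O(D\,g(K))$ to the expectation of the last sum in \eqref{eq:V}. Bulks occur at no more than $D/h+1$ depths, and $\log K=100h$. So they also contribute $O(D\,g(K))$. Since $Q^2+J/Q=O(J^{2/3})$, the right side of \eqref{eq:V} has expectation $O\big(D(J^{2/3}+g(K))\big)$. The right side of \eqref{eq:rho} has expectation at most $1+Q+3g(K)$. The lemma follows from $D=O(\log n)$ and $J=O(\log\log n)$. \qed

\xhdr{Proof of Theorem~\ref{th:upper}:}
Let $C_0$ be the constant in Lemma~\ref{le:recurrence}. Since $K=O((\log n)^{100})$, we can choose $n_0$ so large that
\[
C_0(\log\log K)^{2/3}\le\tfrac12(\log\log n)^{2/3}\qquad\text{for all }n\ge n_0 .
\]
Induction on $n$ then gives $g(n)\le\max\{2C_0,4n_0\}\,(\log\log n)^{2/3}$ for all $n\ge4$. Lemma~\ref{le:meta} yields the stated ratio.

A call of $\Place_n$ handles $O(n^2W)$ checkpoints and regions and solves one bipartite matching problem. Each of its recursive calls has a polylogarithmic parameter. The total running time is therefore polynomial. \qed

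\section{Missing Proofs in Section~\ref{sec:lower}}\label{apx:lower}

\xhdr{Proof of Lemma~\ref{le:gadget}:}
Rescale so that $u$ has length one, and write $Y=Y_u$. Sites, rounds, bursts and jumps all refer to the gadget on $u$. Each jump has weight at least $\delta/2$, so
\begin{equation}\label{eq:jumps}
\#\{\text{jumps}\}\le8q^2Y .
\end{equation}

Call an item \emph{new} if it arrives during or after this gadget. Because $u$ is clean, a new item either lies outside $u$ or is a site produced by one of the bursts. The \emph{zone} of a site is the open interval of radius $\delta/2$ around it. The zones are disjoint, and each is at distance at least $1/8$ from the complement of $u$. An item in a zone has that site as its \emph{color}, and an item outside $u$ has the color ``out''. An edge between items of different colors, at least one of them new, is a jump.

Consider a burst at site $p$ in round $j$. At its start, call a maximal block of free cells \emph{attached} if a cell next to it holds an item in the zone of $p$. Let $H$ be the total size of the attached blocks. Let $N$ be the number of items of the burst that equal $p$. Then $N$ is binomial with parameters $m_j$ and $1/2$, and it is independent of $H$. Let $L_j=q\sum_{k>j}m_k$ be the total length of the later rounds.

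Say that the burst has a \emph{deficit} if $N>H$, and a \emph{surplus} if $H>N+L_j$. Each value of $N$ has probability at most $m_j^{-1/2}$. Thus
\[
\Pr[\text{neither a deficit nor a surplus}]\le\frac{L_j+1}{\sqrt{m_j}}\le\frac12 .
\]
For $j<q^3$, the last step uses $L_j\le2qm_{j+1}$, $\sqrt{m_j}=m_{j+1}^2$ and $m_{j+1}\ge16q$. For $j=q^3$, it uses $L_j=0$. There are $q^4$ bursts. It is therefore enough to prove that, in every outcome, at most $56q^2Y$ bursts have a deficit or a surplus.

\smallskip
\emph{Step 1: deficits.} A burst with a deficit puts some item $p$ into a block that was not attached. In the final array, take the maximal run of cells with value $p$ around this item. The run stays inside that block, so it contains no item of an earlier burst. Different bursts therefore give different runs.

The run is not the whole array, because the value $1$ occurs. A cell next to the run holds either a new item different from $p$, or a neighbor of the block. In both cases its value is outside the zone of $p$. So the run is bordered by a jump. A jump borders at most two runs. By \eqref{eq:jumps}, there are at most $16q^2Y$ deficits.

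\smallskip
\emph{Step 2: a path for each surplus.} Suppose that the burst has a surplus. Its own items $p$ and the site items of the later rounds cannot fill the attached blocks. So some attached block eventually receives an item outside $u$, or a site item of a later burst of the same round. Start at a neighbor $a$ of this block whose item is in the zone of $p$. Walk into the block up to the first cell $b$ that receives such an item. The edges from $a$ to $b$ form the \emph{path} of the burst.

The path is \emph{outer} if $b$ holds an item outside $u$, and \emph{inner} otherwise. Its \emph{signature} is the unordered pair of the colors at its ends. It has two properties.
\begin{itemize}
\item When the burst starts, $a$ is filled and all other cells of the path are free.
\item Each interior cell finally holds an item $p$ of this burst or a site item of a later round.
\end{itemize}
The last edge of an outer path is a jump of weight at least $1/8$. The colors at the ends of an inner path are sites of different groups, which are at least $(q+1)\delta$ apart. The value in $a$ is within $\delta/2$ of its site. Only the first edge can have positive length without being a jump, and then its length is below $\delta/2$. So the jumps on an inner path have total weight at least $q\delta=1/(4q)$.

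\smallskip
\emph{Step 3: the paths are nested.} We claim that if two paths share an edge, then they belong to different rounds and the later is contained in the earlier. Let the earlier burst have site $p$ and path ends $a,b$, and let the later have $p'$ and $a',b'$. The cell $a$ is filled before the later burst starts. So it is not $b'$, and it is not interior to the later path.

Suppose that the rounds differ. The item in $b$ is outside $u$ or belongs to the earlier round, so $b$ is not interior to the later path either. As the paths share an edge, the later is contained in the earlier.

Suppose that the rounds are equal, so that $p\ne p'$. By the second property, $b'$ is not interior to the earlier path. Neither is $a'$: the interior cells that are filled when the later burst starts have value $p$, whereas $a'$ is in the zone of $p'$. So the earlier path is contained in the later. This forces $a=a'$, which is impossible because the zones are disjoint. The claim follows.

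\smallskip
\emph{Step 4: counting the paths.} Treat inner and outer paths separately. Make the paths of one kind into a forest, where the parent of a path is the latest earlier path that contains it. By Step 3, two paths share an edge only if one is an ancestor of the other. In particular, the leaves are edge-disjoint. By Step 2, their number $\lambda$ is at most $4qY$ for inner paths and at most $8Y$ for outer paths.

Divide the rounds into $E$ equal consecutive \emph{epochs}, where $E=q$ for inner paths and $E=q^2$ for outer paths. A signature occurs in at most one round of each epoch. For inner paths, this holds because two sites of different groups determine $(\alpha,\beta)$ modulo the prime $q$. For outer paths, $\beta$ is fixed within an epoch, so one site determines $\alpha$.

The forest has $\lambda$ leaves and at most $\lambda$ paths with two or more children. The paths with exactly one child are of two sorts.
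\begin{itemize}
\item \emph{The child has the same signature.} Then the child belongs to a later epoch. Rounds increase down the forest, so each leaf has at most $E-1$ ancestors of this sort. There are at most $(E-1)\lambda$ such paths.
\item \emph{The child has a different signature.} Then the color changes somewhere between an end of the path and the corresponding end of the child. So the path has a jump outside its child. No descendant contains this jump, and hence different paths of this sort give different jumps. By \eqref{eq:jumps}, there are at most $8q^2Y$ such paths.
\end{itemize}
The forest thus has at most $(E+1)\lambda+8q^2Y$ paths. This is at most $16q^2Y$ for inner paths and at most $24q^2Y$ for outer paths. Together with Step 1, the total is at most $56q^2Y$. Hence $56q^2\,\E[Y]\ge q^4/2$. \qed

\xhdr{Proof of Theorem~\ref{th:lower}:}
Consider Example~\ref{ex:hard}. The gadgets of depth less than $d$ have at most $2q^2\Lambda^{d-1}\le\Lambda^d/2$ sites in total. At least half of the intervals of each depth are therefore clean.

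Take an edge of length $\ell>0$. Since $\delta/2=1/\Lambda$, it can be a jump at depth $d$ only if $\ell\ge\Lambda^{-d-1}$. It is then a jump of at most two intervals of that depth, and it contributes $\min\{\ell,\Lambda^{-d}\}$ to $|u|Y_u$ for each. The sum of $\Lambda^{-d}$ over the depths with $\Lambda^{-d}\le\ell$ is at most $2\ell$. At most one depth has $\Lambda^{-d-1}\le\ell<\Lambda^{-d}$. So the edge contributes at most $6\ell$ to $\sum_u|u|Y_u$. By Lemma~\ref{le:gadget},
\[
\E[\cost(A)]\ \ge\ \frac16\sum_{u\text{ clean}}|u|\,\E[Y_u]\ \ge\ \frac16\cdot\frac{D'}2\cdot\frac{q^2}{112}.
\]
Finally, $q^2=\Theta((\log\log n)^{2/3})$ and $D'=\Theta(\log n/\log\log\log n)$. \qed

\end{document}
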